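# Does Meritocracy Beat a Lottery? The Reward of $K$-Shapley Fair Policies in Budgeted Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma, Jain and Dhamal call a policy for selecting $K$ of $M$ arms meritocratic if it selects each arm with probability proportional to its $K$-Shapley value. We ask whether such a policy earns as much as a uniform lottery, and determine the worst-case ratio of the two rewards for the standard classes of monotone valuations. The ratio is $1$ for modular valuations. For submodular valuations it always exceeds $3/4$, and this constant is sharp even for influence maximization. It is $\Theta(1/\log K)$ for XOS valuations, $\Theta(\sqrt{\log K/K})$ for subadditive valuations, and exactly $0$ for general monotone valuations once $K\ge18$. The negative results hold for every distribution over sets with the fair marginals. The positive results are attained by LotRound, a linear-time sampler that sees only the marginals. LotRound can be used under full-bandit feedback with $\tilde O(T^{2/3})$ fairness regret.

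## 1 Introduction

A platform that repeatedly selects $K$ of $M$ participants, such as seed users in a social network, has two simple ways to be fair. It can hold a uniform lottery, or it can select participants in proportion to merit. The second option requires learning, but one expects it to earn more, since it favors those who contribute more.

Sharma, Jain and Dhamal [1] define merit for budgeted combinatorial bandits with full-bandit feedback (BCMAB-FBF) through the $K$-Shapley value. They learn the resulting policy with $\tilde O(T^{2/3})$ fairness regret. The lottery is one of their baselines, but the comparison concerns only fairness. They do not study what the fair policy earns.

The lottery is the natural benchmark for this question, because their $K$-efficiency axiom says that $K$-Shapley values divide up the lottery's reward. The fair policy then uses this division to move away from the lottery. In doing so it changes the coalitions in which merit was earned. It may select too many arms that duplicate one another, or too few of the arms on which others depend.

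We determine how much can be lost. Our contributions are:

- We find the worst-case ratio of the fair reward to the lottery reward for each class in Table 1.
- For submodular valuations, we find the asymptotically sharp constant at every budget fraction $K/M$. No reweighting of coalition sizes in the definition of merit improves it.
- We propose LotRound, which attains these guarantees while selecting exactly $K$ arms with exactly the prescribed marginals.
- We extend the guarantees and the limits to learners under full-bandit feedback.

**Table 1.** Worst-case ratio as a function of $K$.

| Valuation class | Ratio |
|---|---|
| Modular | $1$ |
| Submodular, coverage, or gross substitutes | $3/4+o(1)$ |
| XOS | $\Theta(1/\log K)$ |
| Subadditive | $\Theta(\sqrt{\log K/K})$ |
| Monotone | $0$ for $K\ge18$ |

## 2 Related Work

**Meritocratic Fairness in Bandits.** Wang et al. [2] introduced merit-proportional exposure in bandits, and Chen et al. [3] treated combinatorial semi-bandits. Both measure reward against the fair policy itself. Their rewards are additive, so the marginals determine the reward. In the model of [1], the joint distribution also matters.

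**Shapley Value and Random Selection.** The closest earlier question arises in data selection. Wang et al. [4] show that, for unrestricted utilities, Shapley values can be no better than guessing at deciding which of two sets is more valuable. Tian et al. [5] revisit the comparison with random selection. These works use Shapley values to look for one good subset. Here every selection probability is prescribed. Becker et al. [6] bound the price of fairness in influence maximization, for fairness toward the influenced nodes and against the optimum. We know of no earlier bounds on the ratio studied here for non-additive valuations.

**Rounding and Valuation Classes.** We use the valuation hierarchy of Lehmann, Lehmann and Nisan [7] and several known tools. The pairwise step of LotRound is pivotal, or dependent, rounding [8, 9], which we apply on a three-point grid. The submodular part of Lemma 1 is the usual cross-monotonicity argument for the Shapley value [10]. Its XOS part uses a marginal inequality familiar from multi-agent contracts [11]. The quadratic inequality behind $3/4$ also underlies the bound $4/3$ for selfish routing [12]. Appendix C uses a standard block-cutting argument for subadditive functions and the Margulis–Russo derivative formula.

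## 3 Preliminaries and Problem Statement

Let $2\le K<M$ and $\alpha=K/M$. A valuation is a monotone function $V:2^{[M]}\to\mathbb R_{\ge0}$ with $V(\emptyset)=0$. Write $\Delta_i(S)=V(S\cup\{i\})-V(S)$. The valuation is:

- *modular* if it is a sum of nonnegative arm weights;
- *submodular* if $\Delta_i(S)$ is nonincreasing in $S$;
- *XOS* if it is a maximum of modular valuations;
- *subadditive* if $V(S\cup S')\le V(S)+V(S')$ for all $S,S'$.

Each class contains the previous one [7]. We require these properties on all subsets, as holds in both experimental settings of [1]. Sets larger than $K$ appear only in proofs. Our ratios are invariant under scaling, so every example can be scaled into $[0,1]$.

### 3.1 $K$-Shapley Value

Let $a_1,\dots,a_M$ be a uniformly random ordering of the arms, and let $R_r=\{a_1,\dots,a_r\}$. The lottery selects $R=R_K$ and earns $v=\mathbb E V(R)$, which we assume is positive.

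The $K$-Shapley value $\phi_i$ of [1] is the expected marginal contribution of $i$ in a uniformly ordered, uniformly chosen $K$-set containing $i$. Equivalently,

$$\alpha\phi_i=\sum_{r=1}^K\mathbb E\big[\mathbf 1\{a_r=i\}\,\Delta_i(R_{r-1})\big].\tag{1}$$

The *credit* of a set $B$ is $\mathrm{Cr}(B)=\alpha\sum_{i\in B}\phi_i$. It is the expected value added by arms of $B$ while $R$ is assembled. In particular, $\mathrm{Cr}([M])=v$.

### 3.2 Meritocratic Fairness and the Lottery Ratio

The fair policy is $\pi^*_i=K\phi_i/\sum_j\phi_j$. Let $x_i=\pi_i^*/\alpha=K\phi_i/v$ be the relative merit of arm $i$. Then

$$\pi^*(B):=\sum_{i\in B}\pi_i^*=\frac{K\,\mathrm{Cr}(B)}{v},\qquad \frac1M\sum_i x_i=1,\qquad x_i\ge\frac{V(\{i\})}{v}.\tag{2}$$

The last inequality keeps only the term $r=1$ of (1).

As in [1], we assume that $\pi^*$ lies in $\mathcal S_{M,K}=\{p\in[0,1]^M:\sum_ip_i=K\}$. We call such a valuation *admissible*. A random $K$-set $S$ is *fair* if $\Pr(i\in S)=\pi_i^*$ for every $i$.

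**Definition 1 (Lottery Ratio).** For an admissible valuation $V$,
$$\rho(V)=\max_{S\text{ fair}}\ \frac{\mathbb E V(S)}{v}.$$

Table 1 reports the infimum of $\rho(V)$ over $M>K$ and admissible $V$ in each class.

For every valuation, the Cauchy–Schwarz inequality gives

$$\sum_i\pi_i^*\phi_i=\frac vM\sum_ix_i^2\ge v.\tag{3}$$

If $V$ is modular, the left side is the reward of every fair set, and equal weights give equality. This proves the first row of the table.

### 3.3 Limits on the Reward of Fair Policies

Define
$$\kappa(\alpha)=1-\left(\frac{\sqrt{1-\alpha}}{1+\sqrt{1-\alpha}}\right)^2 .$$
This function increases from $3/4$ to $1$ on $(0,1)$.

**Theorem 1 (Reward Limits).** *There are admissible valuations with the following properties.*

1. *For each $\alpha_0\in(0,1)$ and $\varepsilon>0$, all large $K$, and $M=\lceil K/\alpha_0\rceil$: $V$ is submodular and $\rho(V)\le\kappa(\alpha_0)+\varepsilon$.*
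2. *For all large $K$ and every even $M\ge2K$: $V$ is XOS and $\rho(V)=O(1/\log K)$.*
3. *For all $K$ and every even $M\ge2K$: $V$ is subadditive and $\rho(V)=O(\sqrt{\log K/K})$.*
4. *For all $K\ge18$ and $M=2K-2$: $V$ is monotone and $\rho(V)=0$.*

*Proof sketch.* Each instance has two groups of arms, $A$ and $B$. In part 1, arms of $A$ have high merit, but their value saturates just above the number that the lottery selects. In the other parts, a large reward requires arms of $B$. Yet along a typical random ordering, almost every increase in value occurs when an arm of $A$ arrives. Thus $B$ receives little credit, and the fair policy rarely selects it. Appendix A contains the proof.

## 4 Proposed Approach

We first examine the maximum-entropy sampler used in [1]. Its inclusion indicators are negatively associated [13]: increasing functions of disjoint sets of indicators have nonpositive covariance.

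**Theorem 2 (Negatively Associated Samplers).** *If $V$ is admissible and submodular, every negatively associated fair set satisfies*
$$\mathbb E V(S)\ge\Big(1-\frac1{2\sqrt K}\Big)\kappa(\alpha)\,v.$$

The proof, in Appendix B, compares $S$ with independent sampling. We next remove the factor $1-1/(2\sqrt K)$ and treat the larger classes.

### 4.1 LotRound: Rounding to a Smaller Lottery

Algorithm 1 rounds the marginals to the levels $0$, $\beta$ and $1$, with at most one exception. It then holds a uniform lottery among the arms at level $\beta$.

> **Algorithm 1: LotRound$(p,\beta)$**
>
> **Input:** marginals $p\in\mathcal S_{M,K}$ and a level $\beta\in(0,1)$.
>
> **Output:** a $K$-set $S$.
>
> 1. Set $X\leftarrow p$. Call $i$ *loose* if $X_i\notin\{0,\beta,1\}$. Its *cell* is whichever of $[0,\beta]$ and $[\beta,1]$ contains $X_i$.
> 2. While there are two loose arms $i,j$:
>    - Let $[-\delta_-,\delta_+]$ be the set of $\delta$ for which $X_i+\delta$ and $X_j-\delta$ stay in their cells.
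>    - Take $\delta=\delta_+$ with probability $\delta_-/(\delta_-+\delta_+)$, and $\delta=-\delta_-$ otherwise.
>    - Set $X_i\leftarrow X_i+\delta$ and $X_j\leftarrow X_j-\delta$.
> 3. Set $I=\{i:X_i=1\}$, $C=\{i:X_i=\beta\}$ and $m=K-|I|$. If a loose arm $e$ remains, set $f=X_e$. Otherwise set $f=0$.
> 4. Draw $\xi\sim\mathrm{Bernoulli}(f)$. Return $I$, together with $e$ if $\xi=1$, and a uniform $(m-\xi)$-subset of $C$.

The algorithm takes $O(M)$ arithmetic operations, and its output has marginals $p$ (Lemma 2). Let $H_K=\sum_{r=1}^K1/r$.

**Theorem 3 (Submodular and XOS Valuations).** *Let $S=\mathrm{LotRound}(p,\alpha)$ and $\Psi(p)=\sum_i\min\{p_i,\alpha\}\,\phi_i$. Then*

$$\mathbb E V(S)\ge\begin{cases}\Psi(p)&\text{if }V\text{ is submodular},\\ \Psi(p)/(4H_K)&\text{if }V\text{ is XOS}.\end{cases}$$

*Moreover, $\Psi(\pi^*)\ge\kappa(\alpha)v$ for every admissible $V$. Hence $\rho(V)\ge\kappa(\alpha)>3/4$ in the submodular case, and $\rho(V)\ge3/(16H_K)$ in the XOS case.*

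*Proof sketch.* Thin the lottery so that no arm exceeds its rounded marginal. Under submodularity, the surviving arms earn at least their credit. Under XOS, they earn a $1/H_K$ fraction of it. We then compare the thinned lottery with the output of LotRound. A covariance calculation shows that this comparison loses nothing in the submodular case. Appendix B contains the proof.

**Theorem 4 (Subadditive Valuations).** *There is an absolute constant $c>0$ such that the following holds. Let $V$ be admissible and subadditive, $q=\sqrt{\ln K/(6K)}$ and $\beta=\alpha q/2$. If $p\in\mathcal S_{M,K}$ and $\|p-\pi^*\|_\infty\le\beta$, then $S=\mathrm{LotRound}(p,\beta)$ satisfies*
$$\mathbb E V(S)\ge c\,v\sqrt{\ln K/K}.$$

*Proof sketch.* Let $A$ contain the arms with $x_i\ge q$, so that the other arms have credit at most $qv$. Let the arms arrive at random times, and delay those of $A$ slightly. The second moment of the likelihood ratio is at most $K^{1/4}$, which is too small to give the other arms substantial credit. So $A$ keeps a constant share of the value for every delay up to $q$. Integrating over the delay shows that a sample of $A$ at rate $\beta$ is worth $\Omega(qv)$ on its own. The fair marginals leave room for such a sample. Appendix C contains the proof.

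### 4.2 Learning under Full-Bandit Feedback

Now let $V$ take values in $[0,1]$ and be unknown. In round $t$, the learner plays a set $S_t$ of size $r_t\in[K]$ and observes an independent reward in $[0,1]$ with mean $V(S_t)$. Let $\pi_t$ be the marginal vector of $S_t$, conditional on $r_t$ and the history at the last policy update. The fairness regret of [1] and the total reward are
$$\mathrm{FR}_T=\mathbb E\sum_{t=1}^T\frac K{r_t}\Big\|\pi_t-\frac{r_t}K\pi^*\Big\|_1,\qquad \mathrm{Rew}_T=\mathbb E\sum_{t=1}^TV(S_t).$$

**Theorem 5 (Learning).**

1. *Run the explore-then-commit algorithm MURaS of [1] with LotRound in its commit phase. On each fixed admissible instance covered by Theorem 3 or 4, it has $\mathrm{FR}_T=\tilde O(T^{2/3})$ and $\mathrm{Rew}_T\ge\rho_0vT-\tilde O(T^{2/3})$. Here $\rho_0$ is the ratio guaranteed by that theorem.*
2. *On the instances of Theorem 1, parts 1–3, the bounds on $\rho(V)$ also bound $\limsup_T\mathrm{Rew}_T/(vT)$ for every learner with $\mathrm{FR}_T=o(T)$. There are admissible monotone instances on which this limit is at most $e^{-\Omega(K)}$.*

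Part 2 allows the learner to play fewer than $K$ arms. Appendix D contains the proof.

## 5 Analysis of an Influence Maximization Instance

The submodular worst case occurs in the main application of [1], and it can be computed directly. Consider the Independent Cascade model on a graph with a clique $A$ of $K$ nodes and a set $B$ of $M-K\ge K$ isolated nodes. Every edge has activation probability $1$. The number of influenced nodes is the coverage function
$$V(S)=K\cdot\mathbf 1\{S\cap A\ne\emptyset\}+|S\cap B|.$$

Both groups have at least $K$ nodes, so $V$ is admissible by symmetry. We have $\mathrm{Cr}(B)=K(1-\alpha)$ and $\Pr(R\cap A=\emptyset)\le e^{-K^2/M}$. By (2), every fair set therefore satisfies
$$\mathbb E V(S)\le K+\frac{K^2(1-\alpha)}v,\qquad\text{where } v\ge K\big(2-\alpha-e^{-K^2/M}\big).$$

For $M=1000$ and $K=100$, the lottery influences about $190$ nodes on average. No fair policy averages more than $147.4$, because it spends over half of its seeds on a clique that needs only one. For $M=\lceil K^{3/2}\rceil$, the ratio tends to $3/4$.

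## 6 Conclusion

Selection in proportion to $K$-Shapley values can earn less than a lottery. Diminishing returns limit the loss to one quarter, while no constant fraction of the lottery's reward is guaranteed in the larger classes. In every class of Table 1, a sampler that sees only the marginals attains the worst-case order of the best fair distribution. We have not optimized the constants for XOS and subadditive valuations. The exact submodular ratio at a fixed $K$ also remains open.

---

## Appendix A. Proof of Theorem 1

In each construction, $[M]$ is partitioned into $A$ and $B$, and $V(S)$ depends only on $a=|S\cap A|$ and $b=|S\cap B|$. Thus $\pi^*$ is constant on each group. In particular, $V$ is admissible whenever $|A|,|B|\ge K$. Every fair set has $\mathbb E b=\pi^*(B)$.

We use Hoeffding's inequality for sampling without replacement [14]. The number of marked items in $t$ draws exceeds its mean by at least $z$ with probability at most $e^{-2z^2/t}$. The same bound holds for the lower tail.

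### A.1 Submodular Valuations

Put $\gamma=\sqrt{1-\alpha_0}$ and $\lambda=1/(1+\gamma)$. Fix $y\in(1,1/\alpha_0)$, and define $d\in(0,1)$ by $dy+(1-d)\lambda=1$. Let $|A|=\lfloor dM\rfloor$ and $m=\lceil dK+K^{2/3}\rceil$, and set
$$V(S)=y\min\{a,m\}+\lambda b.$$
This is a weighted matroid rank function, so it is gross substitutes and submodular.

An arm of $B$ always adds $\lambda$. An arm of $A$ adds $y$ unless at least $m$ arms of $A$ precede it. At any position up to $K$, this has probability at most $e^{-2K^{1/3}}$.

Hence $v=(1+o(1))K$, with $x_i\to y$ on $A$ and $x_i\to\lambda$ on $B$. Since $\alpha_0y<1$, the valuation is admissible for large $K$.

From $V\le ym+\lambda b$ we obtain
$$\rho(V)\le dy+(1-d)\lambda^2+o(1)=1-(1-d)\lambda(1-\lambda)+o(1).$$
Since $\alpha_0\lambda=1-\gamma$, we have $1-d=(y-1)/(y-\lambda)\to\gamma$ as $y\uparrow1/\alpha_0$. Finally, $1-\gamma\lambda(1-\lambda)=\kappa(\alpha_0)$, so it suffices to take $y$ close to $1/\alpha_0$. ∎

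The estimates of the marginal contributions are uniform in the position. The same limit therefore applies if merit averages the $K$ positions with any other probability weights.

### A.2 XOS Valuations

Let $|A|=|B|\ge K$, $n=\lceil\sqrt K\rceil$ and $n_j=4^{j-1}n$. Let $J=\Theta(\log K)$ be the largest index with $n_J\le K/2$. Define $V=\max_{0\le j\le J}g_j$, where
$$g_0=2\min\{a,1\},\qquad g_j=j\min\Big\{\frac b{n_j},1\Big\}+2\min\Big\{\frac a{n_{j+1}},1\Big\}\quad(j\ge1).$$
Each $g_j$ is submodular, so $V$ is XOS.

Since $j/n_j$ is nonincreasing, an arm of $B$ adds at most $1/n$, and $V\le2+b/n$. Also $v\ge J/2$, because $|R\cap B|\ge K/2$ with probability at least $1/2$.

**Claim.** If $b\ge1$ and $2b/3\le a\le2b$, then $V(a,b)=V(a,b-1)$.

*Proof.* Let $k$ be the number of $j\in[J]$ with $n_j<b$. For $j\le k$, we have $g_j(a,b)=g_j(a,b-1)$.

If $k<J$, put $y=b/n_{k+1}\le1$ and $z=a/n_{k+1}\in[2y/3,2y]$. For $j>k$,
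$$g_j(a,b)\le(k+1)y+\frac z2\le k+y+\frac z2\le k+2\min\{z,1\}\le g_k(a,b-1).$$
Taking the maximum over $j$ proves the claim. ∎

So an arm of $B$ arriving at step $t$ adds value only if $|R_t\cap A|\notin[2t/5,2t/3]$. This has probability at most $2e^{-t/50}$. Summing over $t$ gives $\mathrm{Cr}(B)\le100/n$. Every fair set then satisfies
$$\mathbb E V(S)\le2+\frac{\pi^*(B)}n\le2+\frac{100K}{n^2v}\le2+\frac{200}J.$$
Dividing by $v\ge J/2$ completes the proof. ∎

### A.3 Subadditive Valuations

Let $|A|=|B|\ge K$ and $L=1+\sqrt{K\ln K}$. For $S\ne\emptyset$, set
$$V(S)=3L+\operatorname{median}\{b-L,\ a,\ b+L\}.$$
This function is monotone. On nonempty sets it satisfies $b+2L\le V\le b+4L$, which implies subadditivity and $v\ge K/2$.

The first step contributes $3L/2$ to $\mathrm{Cr}(B)$. At a later step, an arm of $B$ adds at most $1$. It adds nothing if $|a-b|\le L-1$ just before it arrives, and this condition fails with probability at most $2/\sqrt K$. Hence
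$$\mathrm{Cr}(B)\le3L/2+2\sqrt K\le4L.$$

By (2), $\pi^*(B)\le8L$. Every fair set therefore has $\mathbb E V(S)\le12L$, and $\rho(V)\le24L/K$. ∎

### A.4 Monotone Valuations

Let $|A|=|B|\ge K-1$ and $m=\lfloor K/2\rfloor\ge9$. Define
$$V_0=\mathbf 1\{b\ge2\},\qquad V_1=\mathbf 1\{b\ge2,\ a\ge m\}.$$
Under $V_0$, all credit goes to $B$, so $\pi^*(B)=K$.

Any $j$ given positions of the ordering all hold arms of $A$ with probability at most $2^{-j}$. Under $V_1$, it follows that $v\ge1/2-K2^{-(K-1)}\ge0.49$.

An arm of $B$ adds value under $V_1$ only if it is the second arm of $B$ to arrive and follows at least $m$ arms of $A$. In that event, at least $m$ of the first $m+1$ arms lie in $A$. Thus, under $V_1$,

$$\pi^*(B)\le\frac{(2m+1)(m+1)2^{-m}}{0.49}<1.\tag{4}$$

Now take $|A|=|B|=K-1$. By continuity, some convex combination $V$ of $V_0$ and $V_1$ has $\pi^*(B)=1$. Then $\pi_i^*=1$ for every $i\in A$, and $V$ is admissible. A fair set must consist of $A$ and exactly one arm of $B$, so its value is $0$. ∎

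## Appendix B. Proofs of Theorems 2 and 3

For $\theta\in[0,1]^M$, let $R^\theta$ be obtained from $R$ by keeping each arm $i$ independently with probability $\theta_i$.

**Lemma 1.** *If $V$ is submodular, then $\mathbb E V(R^\theta)\ge\alpha\sum_i\theta_i\phi_i$. If $V$ is XOS, then $\mathbb E V(R^\theta)\ge\alpha\sum_i\theta_i\phi_i/H_K$.*

*Proof.* Put $m_r=\mathbb E[\theta_{a_r}\Delta_{a_r}(R_{r-1})]$. By (1), $\sum_{r\le K}m_r=\alpha\sum_i\theta_i\phi_i$.

If $V$ is submodular, add the kept arms in order. A kept arm $a_r$ adds at least $\Delta_{a_r}(R_{r-1})$. Taking expectations proves the first claim.

If $V$ is XOS, condition on $R_r$ and choose a modular $w\le V$ with $w(R_r)=V(R_r)$. Then $\Delta_i(R_r\setminus\{i\})\le w_i$ for $i\in R_r$. Since $a_r$ is uniform in $R_r$,
$$\mathbb E[\theta_{a_r}\Delta_{a_r}(R_{r-1})\mid R_r]\le\frac1r\sum_{i\in R_r}\theta_iw_i\le\frac1r\,\mathbb E[V(R^\theta)\mid R_r].$$
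Take expectations and sum over $r$. ∎

From now on, $X$ denotes the final vector in Algorithm 1, and $n=|C|$. Conditions involving $e$ are omitted when no loose arm remains.

**Lemma 2.** *LotRound is well defined and returns a $K$-set with marginals $p$. If $p_i\ge\beta$, then $X_i\ge\beta$. For every $i$, $\mathbb E\min\{X_i,\beta\}=\min\{p_i,\beta\}$.*

*Proof.* Each iteration reduces the number of loose arms, preserves $\sum_iX_i$, and changes $X$ by a vector of conditional mean zero. So there are at most $M$ iterations, and $\mathbb E X=p$. No coordinate crosses $\beta$, which gives the last two claims.

At the end, $n\beta+f=m$. If $f=0$, then $0\le m\le n$. If $0<f<1$, then $m>0$ and $m-1<n\beta\le n$, so $1\le m\le n$. The last step is therefore feasible. Given $X$, it selects each arm of $C$ with probability $(m-f)/n=\beta$, so its marginals are $X$. ∎

**Lemma 3.** *Let $V$ be submodular and $\beta=\alpha$. Fix $X$ and put $\theta_i=\min\{X_i,\alpha\}/\alpha$. Then $\mathbb E[V(S)\mid X]\ge\mathbb E V(R^\theta)$.*

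*Proof.* Let $U_k$ be a uniform $k$-subset of $C$, and define
$$G_0(k)=\mathbb E V(I\cup U_k),\qquad G_1(k)=\mathbb E V(I\cup\{e\}\cup U_k).$$
By submodularity, both sequences are concave, and each increment of $G_1$ is at most the corresponding increment of $G_0$. Let $N=|R\cap C|$, so that $\mathbb E N=n\alpha$.

If there is no loose arm, Jensen's inequality gives $\mathbb E V(R^\theta)\le\mathbb E G_0(N)\le G_0(m)$, as required.

Otherwise, define a Bernoulli variable $\zeta$ of mean $f$ as follows.

- If $f\le\alpha$, let $\zeta=\mathbf 1\{e\in R^\theta\}$.
- If $f>\alpha$, let $\zeta=1$ when $e\in R$. When $e\notin R$, let $\zeta$ be an independent coin of mean $(f-\alpha)/(1-\alpha)$.

In both cases, $e\in R^\theta$ implies $\zeta=1$. Given $(N,\zeta)$, the set $R\cap C$ is a uniform $N$-subset of $C$. Hence $\mathbb E V(R^\theta)\le\mathbb E G_\zeta(N)$.

For $z\in\{0,1\}$, put $d_z=G_z(m)-G_z(m-1)$, so that $d_1\le d_0$. Concavity gives
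$$G_z(k)\le G_z(m-z)+d_z\,(k+z-m)\qquad(0\le k\le n).$$
Since $\mathbb E[N+\zeta]=m$, it follows that
$$\mathbb E G_\zeta(N)\le\mathbb E G_\zeta(m-\zeta)+(d_1-d_0)\operatorname{Cov}(\zeta,N+\zeta).$$
The first term on the right equals $\mathbb E[V(S)\mid X]$. It remains to show that the covariance is nonnegative.

The variable $\mathbb E[\zeta\mid R]$ is affine in $\mathbf 1\{e\in R\}$. Its slope is $\sigma=f/\alpha$ if $f\le\alpha$, and $\sigma=(1-f)/(1-\alpha)$ otherwise. In both cases, $\sigma\alpha(1-\alpha)\le f(1-f)$. Since $n\le M-1$,
$$\operatorname{Cov}(\zeta,N)=-\frac{n}{M-1}\,\sigma\alpha(1-\alpha)\ge-f(1-f)=-\operatorname{Var}\zeta.\qquad∎$$

**Lemma 4.** *Let $V$ be subadditive, let $\beta\in(0,1)$, and fix $X$. Let $Q\subseteq I\cup C\cup\{e\}$ be a random set with $\Pr(e\in Q)\le f$. Suppose that $Q\cap C$ has mean size $n\beta$ and is uniform given its size. Then $\mathbb E V(Q)\le4\,\mathbb E[V(S)\mid X]$.*

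*Proof.* Write $Y=\mathbb E[V(S)\mid X]$ and $G(k)=\mathbb E V(U_k)$. Subadditivity gives
$$\mathbb E V(Q)\le V(I)+fV(\{e\})+\mathbb E G(|Q\cap C|).$$
Each of the first two terms is at most $Y$. The third vanishes if $n=0$. Otherwise, put $\ell=\lfloor n\beta\rfloor$. The size of $S\cap C$ lies in $\{\ell,\ell+1\}$ and has mean $n\beta$.

If $\ell=0$, then $G(k)\le kG(1)$, so the third term is at most $n\beta G(1)\le Y$.

If $\ell\ge1$, then $G(k)\le\lceil k/\ell\rceil G(\ell)\le\frac{k+\ell-1}{\ell}\,Y$. Since $n\beta<\ell+1$, the third term is at most $2Y$. ∎

### B.1 Proof of Theorem 3

Given $X$, put $\theta_i=\min\{X_i,\alpha\}/\alpha$. For submodular $V$, Lemmas 1 and 3 give
$$\mathbb E[V(S)\mid X]\ge\sum_i\min\{X_i,\alpha\}\,\phi_i.$$
For XOS $V$, Lemma 1 and Lemma 4 with $Q=R^\theta$ give the same bound divided by $4H_K$. By Lemma 2, the sum has expectation $\Psi(p)$.

It remains to bound
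$$\Psi(\pi^*)=\frac vM\sum_ix_i\min\{x_i,1\}.$$
Let $\lambda=1/(1+\sqrt{1-\alpha})$, so that $\alpha\lambda^2-2\lambda+1=0$. We claim that
$$x\min\{x,1\}\ge2\lambda x-\lambda^2\qquad(0\le x\le1/\alpha).$$
On $[0,1]$, this is $(x-\lambda)^2\ge0$. On $[1,1/\alpha]$, both sides are affine, the inequality holds at $1$, and equality holds at $1/\alpha$.

Admissibility gives $x_i\le1/\alpha$. Averaging over $i$ and using (2), we obtain $\Psi(\pi^*)\ge(2\lambda-\lambda^2)v=\kappa(\alpha)v$. ∎

### B.2 Proof of Theorem 2

We use submodular dominance [15], [16, Theorem 1.3 and Proposition 2.4]. It states that the mean of a submodular function under a negatively associated distribution is at least its mean under the product distribution with the same marginals.

By monotonicity, we may then lower these marginals to $\alpha\theta_i$, where $\theta_i=\min\{x_i,1\}$. The resulting random set is distributed as $R_N$ thinned by $\theta$, where $N\sim\mathrm{Bin}(M,\alpha)$ is independent of the ordering. As in Lemma 1,
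$$\mathbb E V(S)\ge\sum_{r=1}^K\Pr(N\ge r)\,m_r.$$

By submodularity, $m_r$ is nonincreasing in $r$, and so is $\Pr(N\ge r)$. Chebyshev's sum inequality bounds the right side below by $\frac1K\,\mathbb E[\min\{N,K\}]\,\Psi(\pi^*)$. Finally,
$$K-\mathbb E\min\{N,K\}=\tfrac12\mathbb E|N-K|\le\tfrac12\sqrt K,$$
and $\Psi(\pi^*)\ge\kappa(\alpha)v$ by Theorem 3. ∎

## Appendix C. Proof of Theorem 4

For $D\subseteq[M]$, let $D(t)$ contain each arm of $D$ independently with probability $t$. Put $\mu_D(t)=\mathbb E V(D(t))$.

We may give the arms independent uniform labels in $[0,1]$ and let $D(t)$ contain those with label at most $t$. The arms whose labels lie in any fixed interval of length $t$ are also distributed as $D(t)$. Subadditivity therefore gives

$$\mu_D(t')\le\lceil t'/t\rceil\,\mu_D(t).\tag{5}$$

Let $\nu=\alpha/2$, so that $\beta=\nu q$. Let $A=\{i:x_i\ge q\}$ and $B=[M]\setminus A$. By (2),

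$$\mathrm{Cr}(B)\le qv,\qquad V(\{i\})\le qv\quad(i\in B).\tag{6}$$

**Lemma 5.** *There is an absolute constant $K_0$ such that $\mu_A(\beta)\ge qv/512$ whenever $K\ge K_0$.*

*Proof.* **Reduction to a valuable $B$.** The size of $[M](\nu)$ has mean $K/2$ and variance at most $K/2$. So it is at least $K/3$ with probability at least $1-18/K$. Subadditivity gives $v\le3\,\mathbb E V(R_{\lceil K/3\rceil})$. For $K\ge72$, we obtain
$$\mu_A(\nu)+\mu_B(\nu)\ge\mu_{[M]}(\nu)\ge v/4.$$

If $\mu_A(\nu)\ge v/8$, then (5) gives $\mu_A(\beta)\ge qv/16$, and we are done. So assume $\mu_B(\nu)\ge v/8$. Put $h=v/32$, and take $K_0$ large enough that $q\le1/32$.

**Cutting into blocks.** We show that

$$P:=\Pr\big(V(B(\nu))\ge h\big)\ge1/2.\tag{7}$$

We may assume $P<1$. Scan $B$ in a fixed order, adding the arms of $B(\nu)$ to a current block. Close the block and start a new one as soon as its value reaches $h$. By (6), every block has value at most $2h$.

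Given the scan up to a closing, another block closes with probability at most $P$, by independence and monotonicity. The expected number of blocks, including the last open one, is thus at most $1/(1-P)$. Hence $4h\le\mu_B(\nu)\le2h/(1-P)$, which proves (7).

**Delayed arrivals.** For $u\in[0,q]$ and $s\in[0,1]$, let
$$g_u(s)=\max\{0,\ s-us^{3/4}\}.$$
This function vanishes on $[0,u^4]$ and has $g_u(1)=1-u$. Almost everywhere,
$$0\le g_u'(s)\le\mathbf 1\{u<s^{1/4}\},\qquad|g_u'(s)-1|\le us^{-1/4}.$$

Under $\mathbb P_u$, the arms have independent arrival times in $[0,1]\cup\{\infty\}$. An arm of $B$ arrives by time $s\le1$ with probability $\nu s$. An arm of $A$ does so with probability $\nu g_u(s)$.

Let $\widetilde V=\min\{V,h\}$. It is monotone and subadditive, and its marginal contributions are at most those of $V$. Let $Z_A$ and $Z_B$ be the total increments of $\widetilde V$ at arrivals from $A$ and $B$ during $[0,1]$. Their sum is the value of $\widetilde V$ on the final set. So both lie in $[0,h]$, and (7) gives

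$$\mathbb E_u[Z_A+Z_B]\ge h/2.\tag{8}$$

**Change of measure.** For an arm of $A$, the $\chi^2$-divergence of its arrival law under $\mathbb P_u$ from its law under $\mathbb P_0$ is
$$\nu\int_0^1(g_u'(s)-1)^2\,ds+\frac{(\nu u)^2}{1-\nu}\le3\nu u^2.$$
The likelihood ratio $\Lambda_u=d\mathbb P_u/d\mathbb P_0$ therefore satisfies
$$\mathbb E_0\Lambda_u^2\le e^{3M\nu q^2}=K^{1/4}.$$

Let $N$ be the number of arrivals in $[0,1]$. Under every $\mathbb P_u$, its mean and variance are at most $K/2$. So $\mathbb P_u(N>K)\le2/K$.

Under $\mathbb P_0$ and given $N$, the arrivals form a uniform sequence of $N$ distinct arms. Thus (1) and (6) give $\mathbb E_0[Z_B\mathbf 1\{N\le K\}]\le qv$. By the Cauchy–Schwarz inequality and $Z_B^2\le hZ_B$,
$$\mathbb E_uZ_B\le\frac{2h}K+\sqrt{K^{1/4}\,h\,qv}=h\Big(\frac2K+\sqrt{32\,qK^{1/4}}\Big).$$
Since $qK^{1/4}\to0$, this is at most $h/4$ once $K_0$ is large enough. Together with (8), we obtain

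$$\mathbb E_uZ_A\ge h/4\qquad\text{for every }u\in[0,q].\tag{9}$$

**Integrating over the delay.** Let $F(y,s)=\mathbb E\,\widetilde V(A(\nu y)\cup B(\nu s))$, which is a polynomial. With $\widetilde\Delta_i$ denoting the marginal contributions of $\widetilde V$, differentiation gives
$$\partial_yF(y,s)=\nu\sum_{i\in A}\mathbb E\,\widetilde\Delta_i\big((A\setminus\{i\})(\nu y)\cup B(\nu s)\big)\ge0.$$

Conditioning on the arrival time of each arm of $A$ yields
$$\mathbb E_uZ_A=\int_0^1g_u'(s)\,\partial_yF(g_u(s),s)\,ds\le\int_0^1\mathbf 1\{u<s^{1/4}\}\,\partial_yF(s-us^{3/4},s)\,ds.$$
Integrate over $u\in[0,q]$, exchange the integrals, and use (9):
$$\frac{qh}4\le\int_0^1s^{-3/4}\big[F(s,s)-F(g_q(s),s)\big]\,ds.$$

In the label coupling, the two sets in the bracket differ by the arms of $A$ with labels in $(\nu g_q(s),\nu s]$. This interval has length at most $\nu q=\beta$. By subadditivity, the bracket is at most $\mu_A(\beta)$.

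Since $\int_0^1s^{-3/4}ds=4$, we conclude that $\mu_A(\beta)\ge qh/16=qv/512$. ∎

### C.1 Completing the Reward Bound

Suppose first that $K\ge K_0$. Every $i\in A$ has $p_i\ge\alpha q-\beta=\beta$. By Lemma 2, the set $D=\{i:X_i\ge\beta\}$ always contains $A$. Given $X$, the set $Q=D(\beta)$ meets the conditions of Lemma 4. Hence
$$\mathbb E V(S)\ge\mu_A(\beta)/4\ge qv/2048.$$

Now suppose that $K<K_0$. Subadditivity gives $\phi_i\le V(\{i\})$, and monotonicity then gives $V(S)\ge\frac1K\sum_{i\in S}\phi_i$. By (3) and $\sum_i\phi_i=v/\alpha$,
$$\mathbb E V(S)\ge\frac1K\sum_i(\pi_i^*-\beta)\phi_i\ge\frac vK\Big(1-\frac q2\Big)\ge\frac v{2K_0}.$$
A sufficiently small absolute constant $c$ covers both cases. ∎

## Appendix D. Proof of Theorem 5

**Part 1.** Constants in this part may depend on the instance. MURaS collects $\lceil T^{2/3}\rceil$ independent unbiased samples in $[-1,1]$ of each $\phi_i$, using at most two queries per sample. It clips the estimates at zero and normalizes them to sum to $K$. It then commits to an $\ell_1$-projection $\hat p$ of this vector onto $\mathcal S_{M,K}$.

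By Hoeffding's inequality, all estimates are within $\tilde O(T^{-1/3})$ of their means with probability at least $1-1/T$. Normalization is locally Lipschitz at $\phi$, and projection at most doubles the distance to $\pi^*$. So $\|\hat p-\pi^*\|_1=\tilde O(T^{-1/3})$ on this event.

LotRound has marginals exactly $\hat p$, and each round contributes at most $2K$ to the fairness regret. Hence $\mathrm{FR}_T=\tilde O(T^{2/3})$.

On the same event, $\Psi(\hat p)\ge\Psi(\pi^*)-\|\hat p-\pi^*\|_1$, and $\|\hat p-\pi^*\|_\infty\le\beta$ for large $T$. Applying Theorem 3 or Theorem 4 to each round of the commit phase gives the reward bound.

**Part 2.** Each proof in A.1–A.3 establishes an inequality $V(S)\le c_0+c_1|S\cap B|$ for all $S$, with $c_0,c_1\ge0$. It then bounds $(c_0+c_1\pi^*(B))/v$. For any learner,
$$\mathbb E|S_t\cap B|\le\pi^*(B)+\mathbb E\Big\|\pi_t-\frac{r_t}K\pi^*\Big\|_1.$$
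Summing over $t$ gives
$$\mathrm{Rew}_T\le T\big(c_0+c_1\pi^*(B)\big)+c_1\mathrm{FR}_T,$$
which proves the first claim.

For the second claim, take $V_1$ from A.4 with $|A|=|B|=K$. It is admissible and satisfies $V_1(S)\le|S\cap B|/2$ and $v\ge0.49$. By (4), $\pi^*(B)\le e^{-\Omega(K)}$, so the same inequality applies. ∎
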